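# Sufficiently Deceptive Formulas Are Easy at Every Density

Claude

*Autonomous unpublished manuscript*

## Abstract

Jia, Moore and Strain hide a truth assignment $A$ in a random $k$-SAT formula by giving weight $q^t$ to each clause with $t>0$ true literals. When $q$ is below a certain value $q^*$, the formula is "deceptive": most of its literals disagree with $A$, and standard solvers are led astray. We ask whether such formulas have even one density at which they are hard for a solver that knows $q$.

We prove that they do not if $q\le 1/5$, or if $q\le 1-40\sqrt k\,2^{-k/2}$. For every fixed $k\ge3$, every such $q$, and every constant density, a polynomial-time algorithm finds a solution with high probability. For large $k$, this covers all but an exponentially small part of the deceptive range. For $k=3$ and any $q<q^*=0.618\ldots$, we also solve every constant density $r\ge\frac56(3+3q+q^2)$.

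## Introduction

A generator of satisfiable benchmarks does not have to be hard at all densities. We expect sparse formulas to be easy because they have many solutions, and dense ones because they reveal too much about the hidden one. What we need is a hard range in between.

The simplest generator chooses a random assignment $A$ of $n$ variables, and then $\lfloor rn\rfloor$ random clauses that $A$ satisfies. Its literals tend to agree with $A$, and several ways to remove this bias have been proposed (Barthel et al. 2002; Achlioptas, Jia, & Moore 2004). In the *$q$-hidden* formulas of Jia, Moore, & Strain (2005), each clause takes $k$ distinct random variables, and a sign pattern with $t>0$ true literals is chosen with probability proportional to $q^t$. The bias vanishes at the positive root $q^*$ of $(1-q)(1+q)^{k-1}=1$. For $q<q^*$ it is reversed, and the formula is called *deceptive*. Above a characteristic density, they found that zChaff and WalkSAT slow down as $q$ decreases, and that Survey Propagation fails.

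Of course, a solver that expects to be deceived can reverse the bias again. With enough clauses, hidden assignments can be found from the statistics of literals or pairs of literals (Flaxman 2003; Feige, Mossel, & Vilenchik 2006; Coja-Oghlan, Cooper, & Frieze 2010; Feldman, Perkins, & Vempala 2015). However, these results need the density to be a sufficiently large constant, or to grow with $n$. At the densities used for benchmarks, the evidence we know of is heuristic. Krzakala, Mézard, & Zdeborová (2014) introduced a reweighted Belief Propagation (BP), and used the cavity method to locate easy and hard phases of unbiased formulas. Schwardt & Budich (2026) steer a local search toward the known clause statistics, and report that its final stage remains exponential even for biased formulas.

In this paper, we ask whether deception leaves any hard range at all. Throughout, $k\ge3$, $q>0$ and $r>0$ are constants known to the algorithm, with $q$ rational if we count bit operations. We call the formulas *easy* if a randomized algorithm satisfies them with probability $1-o(1)$ in time polynomial in $n$. The polynomial may depend on the constants.

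**Theorem 1.** *If $q\le\max\{1/5,\ 1-40\sqrt k\,2^{-k/2}\}$, then $q$-hidden $k$-SAT formulas are easy at every density $r$.*

**Theorem 2.** *If $k=3$ and $q<q^*$, then $q$-hidden formulas are easy at every density $r\ge\frac56(3+3q+q^2)$.*

The bound in Theorem 2 is always below $4.37$, and is below $3.96$ when $q\le1/2$. It therefore covers the range $0.2\le q\le0.5$, $4\le r\le8$ of the original experiments on deceptive formulas. Those experiments concerned particular solvers, and we do not contradict them.

Below we first describe the frozen variables of $A$. We then analyze the Unit Clause heuristic (UC), both on sparse formulas and on what remains once the frozen variables are set. Next we prove that BP finds almost all the frozen variables without making a single error. For $q\le1/5$, the ranges of the two algorithms meet. Finally, for long clauses, we replace BP with a vote followed by local repairs.

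## The frozen variables

Write $j=k-1$ and
$$\lambda=\frac{krq}{(1+q)^k-1}.$$
We work in a Poisson model. Each ordered $k$-tuple of literals, $t\ge1$ of which are true under $A$, appears an independent Poisson number of times with mean $\lambda q^{t-1}/(kn^j)$. We only ask our algorithms to satisfy the *proper* clauses, those with $k$ distinct variables, and we show that they fail with probability at most $n^{-1+o(1)}$.

This suffices. With probability $\Theta(n^{-1/2})$ there are exactly $\lfloor rn\rfloor$ clauses, all proper, and conditioning on this gives the original model. By symmetry we take $A$ to be all-true, except when computing posterior probabilities.

We call the parameters *dense* if
$$k=3,\ \ q<q^*,\ \ \lambda\ge 5/2,\qquad\text{or}\qquad k\ge4,\ \ q\le1/5,\ \ \lambda\ge k .$$
The first case is exactly the hypothesis of Theorem 2.

A clause whose only true literal is on $v$ is a *support* of $v$, and its other $j$ variables are its *premises*. Each variable independently has $\mathrm{Po}(\lambda)$ supports, with independent uniform premises. For a set $W$ of variables, let $\Phi(W)$ be the set of variables having a support with all its premises in $W$. If $|W|=xn$, each variable lies in $\Phi(W)$ independently with probability
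$$\pi(x)=1-e^{-\lambda x^j}.$$
We have $\pi(x)>x$ exactly when $-\ln(1-x)/x^j<\lambda$. The left side is strictly convex, as its series shows, and diverges at $0$ and $1$. So the inequality holds on an open interval, whose right endpoint we call $p$. For $k=3$ this interval appears at $\lambda\approx2.455$, within two percent of our bound. This is the freezing transition studied by Li, Ma, & Zhou (2009), among others.

For dense parameters we have
$$p>0.78\ \text{ and }\ \lambda p(1-p)<0.43\quad(k=3),\qquad\quad \lambda j(1-p)<0.44\quad(k\ge4).\tag{1}$$
For $k=3$, this holds because $\pi(0.78)>0.78$, and $\lambda p(1-p)=-(1-p)\ln(1-p)/p$ decreases with $p$. For $k\ge4$, we have
$$2j\lambda e^{-\lambda}\le2\lambda(\lambda-1)e^{-\lambda}\le24e^{-4}<0.44<\ln2,\tag{2}$$
which gives $\pi(x)>x$ at $x=1-2e^{-\lambda}$, and hence (1). In both cases, $\pi'(p)=\lambda jp^{j-1}(1-p)<1$.

For a set $X$, let $K(X)$ be the largest $W$ disjoint from $X$ with $W\subseteq\Phi(W)$. It exists because $\Phi$ is monotone. The *frozen* variables are those in $K=K(\emptyset)$.

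**Lemma 1.** *For dense parameters and every sufficiently small $\delta>0$, there is an $\varepsilon>0$ such that:*

*(a) With probability $1-e^{-\Omega(n)}$, every $X$ with $|X|\le\varepsilon n$ has $\big||K(X)|/n-p\big|\le\delta$.*

*(b) The expected number of $W$ with $\Phi(W)=W$ and $\big||W|/n-p\big|\le\delta$ is $O(1)$.*

*Proof.* For (a), we use an exploration familiar from bootstrap percolation (Janson et al. 2012). Fix $X$, and start with $W$ containing every variable. Call a variable *live* if it is in $\Phi(W)\setminus X$. Remove non-live variables from $W$ one at a time until we reach $K(X)$, and then continue by removing arbitrary variables.

At each removal, reveal only which supports lose a premise. The premises of the surviving supports remain uniform in $W$. Thus when $|W|$ drops from $s$ to $s-1$, each survives independently with probability $(1-1/s)^j$. The number $N_s$ of live variables when $|W|=s$ therefore has law $\mathrm{Bin}(n-|X|,\pi(s/n))$.

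Until we reach $K(X)$, the live variables form a proper subset of $W$. Hence $|K(X)|=\max\{s:N_s\ge s\}$. By Hoeffding's inequality, $N_s\ge s$ at $s=\lceil(p-\delta)n\rceil$ and $N_s<s$ for all $s>(p+\delta)n$, except with probability $e^{-cn}$. Here $c>0$ does not depend on $\varepsilon$ once $\varepsilon$ is small, so we can take a union bound over $X$.

For (b), the expected number of fixed points of size $s=xn$ is
$$\Pr[\mathrm{Bin}(n,\pi(x))=s]=O\big(n^{-1/2}e^{-2n(x-\pi(x))^2}\big),$$
by Stirling's formula and Pinsker's inequality. Since $\pi'(p)<1$, we have $|x-\pi(x)|=\Omega(|x-p|)$ near $p$, so the sum over $s$ is $O(1)$. ∎

## Unit Clause heuristic with repairs

In this section we ignore improper clauses. A *round* of UC gives a random unset variable a random value, and then satisfies unit clauses until none remain. Jia, Moore, & Strain (2005) analyzed it with a two-type branching process, as we will. To raise its success probability from a constant to $1-o(1)$, we add a rule in the spirit of Frieze & Suen (1996).

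Call a clause *active* if it has been unit or violated at some time in the current round. At the first violation in a round, consider the active clauses with no unset variable. Match them to distinct variables that they contain and that were set in this round. Reset each matched variable so as to satisfy its clause, and resume propagation. We fail if there is no such matching, or if the round produces another violation.

**Lemma 2.** *This algorithm fails with probability at most $n^{-1+o(1)}$ in each of the following cases.*

*(a) It starts with no variables set, $q\le1/5$, and either $k=3$, $\lambda\le5/2$ or $k\ge4$, $\lambda\le k$.*

*(b) It starts with no variables set, $k\ge4$, $q\le q^*$ and $kr\le2^{k-1}$.*

*(c) The parameters are dense, it starts with a given set $W$ set true, and we condition on $\Phi(W)=W$. The bound is uniform over $|W|\ge(p-\delta)n$, for some $\delta>0$.*

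*Proof.* We reveal whether a potential clause is present only when it first has at least $k-1$ false literals and no true one. Unrevealed clauses keep their independent Poisson laws. The conditioning in (c) concerns only clauses that are revealed at the start, and are absent, or that $W$ satisfies permanently.

Suppose $an$ variables are set true and $bn$ are set false, and let $x=a+b$. Setting one more variable true or false creates Poisson numbers of positive and negative unit clauses. Up to $o(1)$, their means are the corresponding column of
$$M=\begin{pmatrix}\mu&q\mu\\ \nu&\mu\end{pmatrix},$$
where
$$\mu=\lambda j(1-x)(a+qb)^{j-1},\qquad \nu=\lambda j(1-x)\,\frac{(a+qb)^{j-1}-a^{j-1}}q .$$
The largest eigenvalue is $\Lambda=\mu+\sqrt{q\mu\nu}\le2\mu$.

*A single round.* Suppose $\Lambda$ is bounded away from $1$. Propagation is then dominated by a subcritical Poisson branching process. With probability $1-n^{-\omega(1)}$, the round involves at most $\log^2n$ variables before any repair, and at most $\log^4n$ after it.

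Consider the incidence graph between the active clauses and those of their variables that were unset when the round began. Each active clause has at least two such variables, one of which has been set in this round. We reveal clauses one at a time, so the graph stays connected. A new clause containing $i$ variables already in the graph adds $i-1$ independent cycles. The total intensity of clauses containing two such variables is $n^{-1+o(1)}$, and for three it is $n^{-2+o(1)}$. So with probability $1-n^{-2+o(1)}$ the graph has at most one cycle.

In that case the round succeeds. Any $s$ active clauses have at least $2s$ incidences, and so contain at least $s$ variables of the graph. Hall's theorem gives the matching. Moreover, the first violation exhibits a cycle among the active clauses with no unset variable. After the repair, every other present or future active clause has its own unset variable to satisfy it, since otherwise there would be a second cycle.

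There are at most $n$ rounds, so it remains to show that $\Lambda$ stays bounded away from $1$.

*Case (c).* By continuity, it suffices to show that $\Lambda<1$ whenever $a\ge p$. For $k\ge4$, (1) gives $\Lambda\le2\lambda j(1-p)<0.88$. For $k=3$,
$$\Lambda=2\lambda(1-x)\Big(a+qb+\sqrt{(a+qb)\,qb}\Big).\tag{3}$$
Bounding the square root by $(a+qb)/8+2qb$ gives $\Lambda\le2\lambda(1-a-b)(9a/8+2b)$. For $a\ge0.78$ this decreases with $b$, so $\Lambda\le\frac94\lambda p(1-p)<0.97$.

*Cases (a) and (b).* The expected numbers of variables set true and false in a round are $(I-M)^{-1}(\frac12,\frac12)^T+o(1)$. This leads to the following equation for $c=b-a$:
$$\frac{dc}{dx}=\frac{\nu-q\mu}{2-(2-q)\mu+\nu},\qquad c(0)=0.\tag{4}$$
Its right side is smooth where $\Lambda<1$, and rounds have polylogarithmic length. By Azuma's inequality and Gronwall's lemma, with probability $1-n^{-\omega(1)}$ the process stays within $o(1)$ of the solution until it ends or fails, provided $\Lambda<1$ along the solution. We now check this condition.

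When $c=0$, the numerator of (4) is a nonnegative multiple of $(1-q)(1+q)^j-1$, which is nonnegative for $q\le q^*$. Thus $c\ge0$ throughout, and $a+qb\le x(1+q)/2$. For $k\ge4$ we have $j(1-x)x^{j-1}\le4/9$, so
$$\Lambda\le\frac89\,\lambda\Big(\frac{1+q}2\Big)^{k-2}.$$
This proves (a) for $k\ge5$. It also proves (b), since $kr\ge2\lambda(1+q)^{k-2}$.

For (a) with $k=4$, we have $a+qb\le0.6x$ and $(a+qb)^2-a^2\le qx^2/(2-q)\le x^2/9$. Hence $\Lambda\le4\cdot\frac49\,(0.36+0.2)<1$.

For (a) with $k=3$, the numerator of (4) is at least $2\lambda(1-x)b(1-q-q^2)\ge0.76\lambda x(1-x)$. The denominator is at most $2$ whenever $c\le x/3$. Let $g=x/2-x^2/3\le3/16$. The function $0.38\lambda xg$ is at most $x/3$ and has derivative $0.38\lambda x(1-x)$, so $c\ge0.38\lambda xg$. Bounding the square root in (3) by $(a+qb)/4+qb$ gives
$$\Lambda\le2\lambda(1-x)(0.85x-0.4c)\le2\lambda x(1-x)(0.85-0.152\lambda g).$$
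This increases with $\lambda\le5/2$, so it is at most $5x(1-x)(0.85-0.38g)$. For $x\le0.35$, that is below $0.97$. For $x\ge0.35$ we have $g>0.134$, and it is below $0.999$. ∎

## Belief Propagation

In this section the parameters are dense, and $A$ is uniformly random. We show that the reweighted BP of Krzakala, Mézard, & Zdeborová (2014) becomes certain of the frozen variables.

### The recursion

The neighborhood of a variable looks like the following random tree. Each variable has a uniform hidden value and $\mathrm{Po}(kr)$ child clauses, each with $j$ new variables. The signs are drawn from the $q$-hidden distribution.

Let $\xi_R$ be the posterior probability that the root is true, given the signed tree to depth $R$. Let $\xi_R^+$ be the posterior given the whole signed tree and all hidden values at depth $R$ or more. By the Markov property, $\xi_R^+$ depends on nothing below depth $R$. These sequences are a martingale and a reverse martingale, so they have limits $\xi$ and $\xi^+$, with $\xi=\mathbf E[\xi^+\mid\text{signed tree}]$. All their laws are symmetric about $1/2$.

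Write $\bar y=1-y$. For a child clause of the root, let $y_i$ be the probability, computed from the $i$th subtree alone, that its $i$th other literal is true. Define
$$U=\prod_{i=1}^j(\bar y_i+qy_i),\qquad V=\frac1q\Big(U-\prod_{i=1}^j\bar y_i\Big).$$
Clauses with any given pattern of $t\ge1$ true literals occur at rate $\lambda q^{t-1}$. Conditioning the $i$th literal to be true or false tilts the law of $y_i$ by $2y_i$ or $2\bar y_i$. So the clauses in which the root's literal is true, and those in which it is false, form Poisson processes with intensities $2^j\lambda U$ and $2^j\lambda V$ relative to independent $y_i$. Each clause multiplies the odds that its root literal is true by $U/V$. This is the BP recursion.

Let $\sigma(y)=2\sqrt{y\bar y}$. For independent $y_i$ distributed as $\xi$, put
$$B=\mathbf E\,\sigma(\xi),\qquad H=2^j\lambda\,\mathbf E\big(\sqrt U-\sqrt V\big)^2 .$$
Define $B^+$ and $H^+$ from $\xi^+$ in the same way. Here $B$ is the Bhattacharyya coefficient between the laws of the observations under the two values of the root. For Poisson processes with intensities $f$ and $g$, this coefficient is $\exp(-\frac12\int(\sqrt f-\sqrt g)^2)$. Applying this at depth $R$ and letting $R\to\infty$ gives
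$$B=e^{-H},\qquad B^+=e^{-H^+}.\tag{5}$$

We need two inequalities for $H$:
$$H\ge\lambda h\,(1-B)^j,\quad\text{where }\ h=1+(1-\sqrt q)^2\,\frac{(1+q)^j-1}q,\tag{6}$$
$$H^+-H\le\frac{2j\lambda}{1+q}\,(B-B^+).\tag{7}$$
For both, fix $y_2,\dots,y_j$ and write $y=y_1$. Then $U=\alpha\bar y+q\alpha y$ and $V=\beta\bar y+\alpha y$, where
$$\alpha=\prod_{i\ge2}(\bar y_i+qy_i),\qquad z=\prod_{i\ge2}\bar y_i\le\alpha,\qquad\beta=(\alpha-z)/q .$$

To prove (6), let $U'$ and $V'$ be the values at $\bar y$. The differences $U-V'=y(q\alpha-\beta)$ and $U'-V=\bar y(q\alpha-\beta)$ have the same sign, so
$$\sqrt{UV}+\sqrt{U'V'}\le\sqrt{UU'}+\sqrt{VV'}=\alpha\sqrt{q+\tfrac14(1-q)^2\sigma^2}+\sqrt{\alpha\beta+\tfrac14(\alpha-\beta)^2\sigma^2}.$$
The right side is convex in $\sigma=\sigma(y)\in[0,1]$. Bounding it by its chord, and writing $D(y)=(\sqrt U-\sqrt V)^2$, we get
$$D(y)+D(\bar y)\ge(1-\sigma(y))\,\big(D(0)+D(1)\big).$$
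So we can replace each $y_i$ in turn by a fair bit, at the cost of a factor $1-B$. With fair bits $2^j\,\mathbf ED=h$, which gives (6).

To prove (7), let $G(y)=\sqrt{UV}$. Since $V\ge\alpha y$,
$$-G''(y)=\frac{\alpha^2z^2}{4(UV)^{3/2}}\le\frac z{4(y\bar y)^{3/2}}\cdot\frac{\bar y}{\bar y+qy}.$$
We also have $\frac{\bar y}{\bar y+qy}+\frac y{y+q\bar y}\le\frac2{1+q}$ and $\sigma''=-\frac12(y\bar y)^{-3/2}$. It follows that
$$\frac{G(y)+G(\bar y)}2-\frac{z\,\sigma(y)}{2(1+q)}$$
is convex. By Jensen's inequality, replacing $\xi$ by $\xi^+$ in this coordinate lowers $\mathbf EG$ by at most $(B-B^+)\,\mathbf Ez/(2(1+q))$. Now $\mathbf Ez=2^{1-j}$, and $H$ is a constant minus $2^{j+1}\lambda\,\mathbf EG$. Summing over the $j$ coordinates gives (7).

### Reaching the hidden assignment

**Lemma 3.** *For dense parameters, $\xi=\xi^+$ almost surely.*

*Proof.* We follow Abbe et al. (2021), who used contraction of the Bhattacharyya coefficient for the stochastic block model. It suffices to show that
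$$2j\lambda B<1+q.\tag{8}$$
Indeed, (5) and (7) give $0\le B-B^+\le\frac{2j\lambda B}{1+q}(B-B^+)$. So (8) forces $B=B^+$, and the strict concavity of $\sigma$ then forces $\xi=\xi^+$.

*The case $k\ge4$.* By concavity, $B$ is at most its value at depth one. This is $\exp(-\lambda(\sqrt T-\sqrt S)^2)$, where $S=(1+q)^j$ and $T=(S-1)/q$. Since $T\ge j$ and $T/S\ge2.1$, we have $B\le e^{-0.09j(j+1)}$. Hence $(1-B)^j\ge0.28$, directly for $j=3$ and by Bernoulli's inequality for $j\ge4$.

Next, $h\ge1+0.3j$, so $\lambda h\ge2.5j$. Then (5) and (6) give $B\le e^{-0.7j}$, and so $(1-B)^j\ge0.63$. Applying them again gives $B\le e^{-\lambda}$, and (8) follows from (2).

*The case $k=3$.* Here the signal at depth one vanishes as $q\to q^*$, so we first have to amplify it. Let
$$\rho=\mathbf E(2\xi-1)^2,\qquad\gamma=4\lambda\,\mathbf E\,\frac{(U-V)^2}{U+V}\le2H.$$
We claim that
$$(1-\rho)^{-2}\ge2e^\gamma-1,\qquad\gamma\ge1.45\,\rho(1+\rho).\tag{9}$$

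For the first claim, reveal the root's clauses, with their subtrees, at independent uniform times $\tau\in[0,1]$. Let $(1+w)/2$ be the current posterior, and let $Q(\tau)=\mathbf E(1-w^2)$. Each clause is a noisy observation of the root with correlation $\theta=(U-V)/(U+V)$. By Bayes' rule, it lowers $1-w^2$ on average by
$$\frac{\theta^2(1-w^2)^2}{1-\theta^2w^2}\ge\theta^2(1-w^2)^2 .$$
Thus $Q'\le-\gamma\,\mathbf E(1-w^2)^2$. Also $\mathbf E\sqrt{1-w^2}=e^{-\tau H}\le e^{-\tau\gamma/2}$, so Hölder's inequality gives $\mathbf E(1-w^2)^2\ge e^{\tau\gamma}Q^3$. Therefore $(Q^{-2})'\ge2\gamma e^{\tau\gamma}$. Integrating, with $Q(0)=1$ and $Q(1)=1-\rho$, proves the claim.

For the second claim, put $w_i=1-2y_i$, so that
$$4U=(1+q)^2+(1-q^2)(w_1+w_2)+(1-q)^2w_1w_2,$$
$$4V=(2+q)-q(w_1+w_2)-(2-q)w_1w_2 .$$
Use $\frac{(U-V)^2}{U+V}\ge2\phi(U-V)-\phi^2(U+V)$ with $\phi=(w_1+w_2+w_1w_2)/4$. Odd moments vanish, leaving
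$$\frac\gamma\lambda\ge\frac{5+5q-9q^2}8\,\rho+\frac{19-21q+9q^2}{16}\,\rho^2 .$$
Both coefficients exceed $0.58$ on $[0,q^*]$, which proves the claim.

Since $q\ne q^*$, we have $U\ne V$ at $y_1=y_2=1/2$. So $\xi_1$ is not constant, and $\rho>0$. As $2e^\gamma-1\ge(1+\gamma)^2$, (9) gives $1.45(1-\rho^2)\le1$. Thus $\rho>0.557$ and $\gamma>1.25$. Two further passes through (9) give $\rho>0.591$, $\gamma>1.36$, and then $\rho>0.616$, $\gamma>1.44$. Hence $B\le e^{-\gamma/2}<1/2$.

Now $h=1+(2+q)(1-\sqrt q)^2$ decreases with $q$ and exceeds $1.119$ at $q^*$. By (5) and (6), $x=1-B$ satisfies $-\ln(1-x)/x^2\ge\lambda h>2.79$. This convex function is below $2.78$ at both $x=0.5$ and $x=0.88$. So $x>0.88$, and $B\le e^{-0.77\lambda h}$.

If $q\ge1/4$, this gives $4\lambda B\le10e^{-2.15}<5/4$. If $q\le1/4$, then $h\ge3/2$ and $4\lambda B<1$. In either case (8) holds. ∎

### From confidence to certainty

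In the tree, call every variable *$0$-frozen*, and call it *$(R+1)$-frozen* if it has a support whose premises are $R$-frozen. Call it *frozen* if it is $R$-frozen for all $R$. This has probability $p$, and happens exactly when it has a support with frozen premises.

Let $\ell_R$ be the log-odds that $\xi_R$ gives to the root's hidden value. If the root is frozen, then $\xi^+$ is certain of that value, so $\ell_R\to\infty$ by Lemma 3. To exclude errors altogether we need a rate. As in the decoding of sparse codes (Lentmaier et al. 2005), we obtain one by showing that the log-odds grow exponentially.

**Lemma 4.** *For dense parameters, $\Pr[\text{the root is frozen and }\ell_R<R^2]\to0$.*

*Proof.* A clause in which the root's literal is true contributes $\ln(U/V)\ge\ln q$ to $\ell_{R+1}$. A support whose premises all have $\ell_R\ge s$ contributes at least $s-\ln j$, since $V/U\le\sum_iy_i/\bar y_i$. The total contribution $N$ of the clauses in which the root's literal is false satisfies
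$$\mathbf Ee^{-N}=\exp\big(2^j\lambda\,\mathbf E(U-V)\big)\le\exp(2^j\lambda).$$
The root's degree is Poisson. So for every $\eta>0$ there is a $C>0$, independent of $R$, such that with probability at least $1-\eta$,
$$\ell_{R+1}\ge\sum_{\text{supports}}\max\Big(0,\ \min_{\text{premises}}\ell_R\Big)-C.\tag{10}$$

Take $x<p$ close enough to $p$ that $\pi(x)>x$ and $\pi'(x)<1$, and set $\eta=(\pi(x)-x)/2$. Let $P_R(s)$ be the probability that the root is frozen and $\ell_R\ge s$. The number of supports whose premises all have this property is $\mathrm{Po}(\lambda P_R(s)^j)$.

Suppose that $s\ge0$, $P_R(s)\ge x$ and $P_R(2s)\ge y$, where $0\le y\le x$. By (10), $P_{R+1}(s-C)\ge\pi(x)-\eta\ge x$. To reach level $2s-C$, it is enough to have one support at level $2s$ or two at level $s$. Therefore
$$P_{R+1}(2s-C)\ge\pi(x)-\lambda(x^j-y^j)e^{-\lambda x^j}-\eta\ge x+\eta-\pi'(x)(x-y)\ge y+\eta .$$

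Iterate this $L=\lceil1/\eta\rceil$ times from $y=0$, lowering $s$ by $C$ each time and capping $y$ at $x$. We find that if $s\ge4LC$ and $P_R(s)\ge x$, then $P_{R+L}(3s/2)\ge x$. Since $P_R(4LC)\to p$, we can start from any sufficiently large $R$. Hence $P_R(R^2)\ge x$ for all large $R$, and we let $x\uparrow p$. ∎

### The algorithm

Let $R=\lceil\sqrt{2\ln n}\,\rceil$.

1. For each variable whose depth-$R$ neighborhood is a tree, run BP on that tree. If one value has log-odds at least $R^2$, give the variable that value. Call the set of these variables $W_0$.
2. While some clause has $k-1$ false literals and one unset literal, satisfy it. This gives a set $W_1\supseteq W_0$.
3. Repeatedly unset any variable that is not the only true literal of some fully set clause. Call the remaining set $W_2$.
4. Run UC with repairs from this partial assignment.

Each step takes polynomial time. We now bound the probability of failure.

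The unsigned hypergraph is independent of $A$. Given it and $A$, the signs of different clauses are independent. So step 1 computes the exact posterior given the hypergraph and the signs in the neighborhood. The expected number of wrong values is therefore at most $ne^{-R^2}\le1/n$. Assume there are none. Then step 2 makes no errors either.

Let $X$ be the set of variables that lie in $\Phi^R(\{1,\dots,n\})$ but do not receive their hidden value in step 1. Then $X\supseteq K\setminus W_0$. A depth-$R$ neighborhood has expected size $n^{o(1)}$, and can be coupled to the tree with probability $1-o(1)$. The root is $R$-frozen but not frozen with probability $o(1)$, so Lemma 4 gives $\mathbf E|X|=o(n)$.

Adding a clause changes $|X|$ by at most the number of variables within distance $R$ of it, which has second moment $n^{o(1)}$. The Poincaré inequality for Poisson variables gives $\mathrm{Var}|X|\le n^{1+o(1)}$. So for fixed $\varepsilon>0$, we have $|X|\le\varepsilon n$ with probability $1-n^{-1+o(1)}$.

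Now $\Phi(W_1)\subseteq W_1$, and $W_2$ is the largest subset of $W_1$ with $W_2\subseteq\Phi(W_2)$. It follows that $\Phi(W_2)=W_2$ and $K(X)\subseteq W_2\subseteq K$. By Lemma 1(a), $|W_2|/n$ is within $\delta$ of $p$.

Although $W_2$ depends on the whole formula, we can take a union bound over all fixed points of this size. By Lemmas 1(b) and 2(c),
$$\sum_W\Pr[\Phi(W)=W]\ \Pr[\text{UC fails from }W\mid\Phi(W)=W]\le n^{-1+o(1)}.$$
Thus formulas with dense parameters are easy. This proves Theorem 2. Together with Lemma 2(a), it proves Theorem 1 for $q\le1/5$.

## Long clauses and the minority vote

It remains to treat $q>1/5$ with $\epsilon=1-q\ge40\sqrt k\,2^{-k/2}$, which forces $k\ge11$. Then $(1-q)(1+q)^j\ge2$. For $q\le1/2$ this follows from $1.2^j\ge4$, and for $q\ge1/2$ from $1+q>\sqrt2$. In particular $q<q^*$, so by Lemma 2(b) we may assume that the mean degree $d=kr$ is at least $2^{k-1}$.

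A variable has on average $d_+=\lambda(1+q)^j$ true occurrences and $d_-=d-d_+$ false ones, and
$$\frac{d_--d_+}d=\frac{(1-q)(1+q)^j-1}{(1+q)^k-1}\ge\frac\epsilon4 .$$
Let $A'$ be the assignment that makes the *rarer* literal of each variable true, breaking ties at random. Let $E$ be the set where $A'$ differs from $A$. Call two variables adjacent if they share a clause, and let $s=\lceil\ln n\rceil$.

**Lemma 5.** *With probability $1-O(1/n)$, there are only polynomially many connected sets of at most $s$ variables, and every larger connected set $Z$ has $|Z\cap E|<|Z|/3$.*

*Proof.* A connected set of $w$ variables can be explored from one of them using fewer than $w$ clauses. There are at most $4^w$ choices for how many clauses we use at each variable, and $2^k$ choices per clause for the positions that supply new members. So the expected number of such sets is at most $n(4\cdot2^kd)^w$. Markov's inequality gives the first claim.

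A tree with at least two edges splits into two edge-disjoint subtrees, each with at least a third of the edges. So if $|Z|>s$, a spanning tree of $Z$ splits into subtrees with between $s$ and $3s$ edges, whose numbers of vertices sum to at most $2|Z|$. If the second claim fails, there is therefore a connected set $S$ of size $w\in[s+1,3s+1]$ with a subset $S'\subseteq E$ of size at least $w/6$.

Fix $S$ and $S'$. Let $Y$ be the number of true occurrences of variables of $S'$ minus the number of false ones, so that $S'\subseteq E$ implies $Y\ge0$. Take $\theta=\epsilon/4$. Clauses meeting $S'$ twice have total intensity $o(1)$, so
$$\ln\mathbf Ee^{\theta Y}\le|S'|\,d\,(\cosh\theta-1-\theta\sinh\theta)+o(1)\le-|S'|\,d\epsilon^2/33+o(1).$$
Tilting by $e^{\theta Y}$ gives another Poisson formula, in which each intensity has grown by a factor of at most $e^k$. Hence $\Pr[S\text{ connected},\,Y\ge0]$ is at most $\mathbf Ee^{\theta Y}$ times the probability that $S$ is connected at mean degree $e^kd$.

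Summing over $S$ and $S'$ bounds the probability of failure by
$$(1+o(1))\,n\sum_{w>s}\Big(8(2e)^k\,d\,e^{-d\epsilon^2/198}\Big)^w .$$
The base decreases with $d\ge2^{k-1}$, so it is at most $4(4e)^ke^{-4k}<e^{-3}$. The bound is therefore $O(n^{-2})$. ∎

We now repair $A'$, using a cluster argument like the one for minimum-weight decoding in Kovalev & Pryadko (2013). Let $C_1,C_2,\dots$ be the clauses that $A'$ violates. Let $F_i$ consist of $C_1,\dots,C_i$ and all the clauses that $A'$ satisfies. We maintain a smallest set $S_i$ of variables whose flipping makes $A'$ satisfy $F_i$, starting with $S_0=\emptyset$.

To find $S_{i+1}$, try every modification of $S_i$ inside every connected set of at most $s$ variables, and keep the smallest result that works for $F_{i+1}$. By Lemma 5, this takes polynomial time.

To see that it is correct, let $T$ be optimal for $F_{i+1}$, and consider the connected components of $S_i\cup T\cup E$. No clause meets two components, so we can exchange these three sets one component at a time. Flipping $E$ satisfies every clause. By optimality, each component $Z$ thus has $|S_i\cap Z|\le|E\cap Z|$ and $|T\cap Z|\le|E\cap Z|$. Lemma 5 then gives $|Z|\le s$.

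Let $Z$ be the component that meets $C_{i+1}$. The set $(S_i\cap Z)\cup(T\setminus Z)$ works for $F_i$, so $|S_i\setminus Z|\le|T\setminus Z|$. The set $(T\cap Z)\cup(S_i\setminus Z)$ works for $F_{i+1}$, and so it is optimal. It is also among the sets we tried. After the last violated clause we have a solution, which completes the proof of Theorem 1.

## Conclusions

We have shown that enough deception leaves $q$-hidden formulas with no hard density. The same bias that misleads standard solvers lets UC work at larger values of $\lambda$, and tells an informed solver where $A$ lies. For $q\le\max\{1/5,\,1-40\sqrt k\,2^{-k/2}\}$, these two easy ranges meet. For long clauses, then, a hard $q$-hidden benchmark with $q\le1$ must have $q$ exponentially close to $1$, as the unbiased value $q^*$ is. We have proved no hardness results for the remaining parameters.

Three questions seem natural:

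1. For $k=3$ and $1/5<q<q^*$, are all the densities below the bound of Theorem 2 easy as well?
2. Does Theorem 2 hold at $q=q^*$? Our proof uses $q\ne q^*$ only to get BP started.
3. For large $k$, does a hard range of densities appear when $1-q$ falls below $2^{-k/2}$, up to polynomial factors in $k$?
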